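# OPTIMAL ESTIMATION RATES WITHOUT SPACING CONDITIONS VIA A CONVEX SCREENING AND RANKING ALGORITHM

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that $Y_1,\ldots,Y_n$ have a piecewise polynomial mean of fixed degree, with an unknown number $k$ of pieces, and Gaussian noise of known variance $\sigma^2$. Without a spacing condition on the change points, the fused lasso can miss the minimax risk by a power of $n$. We show that convexity is not the cause. A multi-bandwidth Screening and Ranking algorithm (SaRa) solves a convex penalized least squares problem exactly, in $O(n\log n)$ time. With one fixed tuning constant, it attains the minimax rate $\sigma^2k\log(en/k)$ for every $k\ge3$, whatever the spacings and jump sizes. This reflects a general theorem for the Gaussian sequence model. If any estimator has risk at most $G(A)$ on the signals supported in $A$, for every $A$, and $G$ is nondecreasing and submodular, then an explicit convex penalty has risk at most $24G(A)$. For well-conditioned Gaussian designs, the penalty behind the algorithm recovers all $k$-piece signals from $O(k\log(en/k))$ noiseless measurements, where total variation can need order $\sqrt{kn}$.

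*Key words and phrases:* Change points, compressed sensing, convex penalty, minimax rate, oracle inequality, screening and ranking algorithm, submodular function.

## 1. Introduction

Sequences whose mean changes abruptly arise in genomics, econometrics and signal processing. In DNA copy number data, for example, a few very short segments lie among very long ones, so the change points are far from evenly spaced. We consider the model

$$Y_i=\theta_i+\varepsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$

where $n\ge4$ and, unless stated otherwise, the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma$ known. Fix a degree $p\ge0$. Let $\Theta_k$ be the set of vectors that are polynomial of degree at most $p$ on each of at most $k$ intervals partitioning $\{1,\ldots,n\}$. The case $p=0$ is the normal mean change-point model. For $3\le k\le n$ and fixed $p$, the minimax value of $\mathrm E\|\hat\theta-\theta\|^2$ over $\Theta_k$ has order

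$$\sigma^2k\log(en/k).\tag{1.2}$$

It is attained by least squares with a nonconvex penalty on the number of pieces (Birgé and Massart (2001), Gao, Han, and Zhang (2020)).

Convex penalties are popular because they give stable estimates and remain computable when $\theta$ is observed through a design matrix. The usual ones are the fused lasso (Tibshirani and Wang (2008)) and trend filtering (Tibshirani (2014)). Rates close to (1.2) are known for them under minimum spacing conditions (Guntuboyina et al. (2020)). Without such conditions, the worst-case risk of the fused lasso is at least of order $\sigma^2\sqrt{kn}/(\log n)^5$ for every fixed tuning parameter (Fan and Guan (2018)). Wavelet soft thresholding (Donoho and Johnstone (1994)) is convex and needs no spacing, but its risk bound exceeds (1.2) by a factor $\log n$.

Niu and Zhang (2012) and Hao, Niu, and Zhang (2013) proposed and studied the Screening and Ranking algorithm (SaRa) as an alternative to global optimization. It rests on the principle that a decision at position $j$ needs only nearby data, and it ranks positions by

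$$D_h(j)=h^{-1}\Big(\sum_{i=j+1}^{j+h}Y_i-\sum_{i=j-h+1}^{j}Y_i\Big).$$

Their sure coverage theorems assume a minimum spacing and a bandwidth $h$ suited to it. Optimal detection has since been studied in depth (Verzelen et al. (2023), Jang and Walther (2024), Davis and Walther (2026)). Our question comes from the contrast that Hao, Niu, and Zhang draw between local screening and $\ell_1$ penalization. Must a convex method lose something, or can screening and ranking be built into the penalty?

First, we show that a SaRa which ranks all dyadic bandwidths together is itself a convex penalized estimator. It attains (1.2) for all $k\ge3$ with no spacing condition and no bandwidth to choose. With the same tuning constant, it attains the rates of trend filtering on total variation balls. To our knowledge, no fixed convex penalty was known to attain (1.2) on all of $\Theta_k$, even for $p=0$.

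Second, we prove that this is an instance of a general law. In the Gaussian sequence model, convexity costs at most a factor 24 against *any* estimator whose risk bound is a nondecreasing submodular function of the support. The proof combines a deterministic oracle inequality with a lower bound valid for all estimators.

Third, the results extend to regression with a well-conditioned Gaussian design. One convex program recovers all of $\Theta_k$ from $O(k\log(en/k))$ noiseless measurements. Total variation can need order $\sqrt{kn}$ (Cai and Xu (2015)), and the bound $O(k\log^2n)$ of Genzel, März, and Seidel (2022) requires separated jumps.

The penalties we use are due to Obozinski and Bach (2012) and, for trees, Micchelli, Morales, and Pontil (2013). Our contribution is their optimality.

Section 2 describes the algorithm. Section 3 gives the general theory, and Section 4 applies it to change points. Section 5 discusses limitations. The proofs are collected in the Appendix.

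## 2. A Convex Screening and Ranking Algorithm

### 2.1. Local statistics at all bandwidths

Split $\{1,\ldots,n\}$ into two intervals whose lengths differ by at most one, and continue until only singletons remain. The intervals of length at least two form a binary tree, with $\{1,\ldots,n\}$ at depth 0. Place an extra root $*$ above that interval, and call the set of all nodes $V$. A subset of $V$ is *rooted* if it contains all ancestors of its elements; the empty set is rooted. Let $\bar A$ be the smallest rooted set containing $A$.

Let $\mathcal P(Q)$ be the space of vectors that vanish outside the interval $Q$ and are polynomial of degree at most $p$ on $Q$. If $Q$ splits into $Q'$ and $Q''$, let $W_Q$ be the orthogonal complement of $\mathcal P(Q)$ in $\mathcal P(Q')\oplus\mathcal P(Q'')$. Put $W_*=\mathcal P(\{1,\ldots,n\})$. Each of these spaces has dimension at most $p+1$, and they give an orthogonal decomposition

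$$\mathbb R^n=\bigoplus_{v\in V}W_v.\tag{2.1}$$

This is a discrete form of the multiwavelets of Alpert (1993).

We write $x_v$ and $x_A$ for the projections of $x$ on $W_v$ and on $\bigoplus_{v\in A}W_v$. We say that $x$ is *supported in* $A$ if $x=x_A$. When $p=0$ and $Q=\{j-h+1,\ldots,j+h\}$, we have $\|Y_Q\|^2=hD_h(j)^2/2$, the squared SaRa statistic up to scaling.

### 2.2. The algorithm and its penalty

Given $\lambda>0$, the *convex SaRa* has three steps.

1. *Screening.* Compute $e_v=\|Y_v\|^2$ for all $v\in V$.
2. *Ranking.* Compute scores $u_v$ that minimize $\sum_v(e_v-u_v)^2$, subject to no child scoring more than its parent.
3. *Shrinkage.* Set $\hat\theta_v=(1-\lambda\sigma/\sqrt{u_v})Y_v$ if $u_v>\lambda^2\sigma^2$, and $\hat\theta_v=0$ otherwise.

The ranking does not depend on $\lambda$, so it yields a whole solution path. It is an isotonic regression on a rooted tree, which takes $O(n\log n)$ operations (Pardalos and Xue (1999)). For fixed $p$ the other steps take $O(n)$ operations per level. Related pooling of squared coefficients appears in Beran and Dümbgen (1998) and Baraniuk (1999).

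Now let (2.1) be any orthogonal decomposition. A function $F$ on the subsets of $V$ is *submodular* if

$$F(A\cup B)+F(A\cap B)\le F(A)+F(B)\quad\text{for all }A,B.$$

We call $F$ a *cost* if it is submodular and nondecreasing, with $F(\emptyset)=0$. Following Obozinski and Bach (2012), define

$$K_F=\{r:\|r_A\|^2\le F(A)\text{ for all }A\subset V\},\qquad R_F(f)=\max_{r\in K_F}\langle r,f\rangle,$$

$$\hat\theta=\operatorname*{argmin}_f\ \tfrac12\|Y-f\|^2+R_F(f).\tag{2.2}$$

On our tree, take

$$F(A)=\lambda^2\sigma^2|\bar A|.\tag{2.3}$$

This is a cost, because $|\bar A|$ is the sum over $v$ of the indicator that $A$ contains $v$ or a descendant of $v$.

**Proposition 1.** *The convex SaRa is the estimator* (2.2) *for the cost* (2.3).

This is a special case of known descriptions of (2.2), and we include a short proof. In particular, the convex SaRa is a 1-Lipschitz function of the data.

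## 3. Convexity Costs Only a Constant for Submodular Structure

In this section (2.1) is an arbitrary orthogonal decomposition. For a cost $F$, put

$$N_F(z)=\max_{A\subset V}\{2\|z_A\|^2-F(A)\}\ge0.$$

### 3.1. An oracle inequality

**Theorem 1.** *Let $F$ be a cost and $Y=\theta+\varepsilon$. For all $\theta,\varepsilon\in\mathbb R^n$, the estimator* (2.2) *satisfies*

$$\|\hat\theta-\theta\|^2\le\min_{A\subset V}\big\{\|\theta_{A^c}\|^2+3F(A)\big\}+N_F(\varepsilon).$$

**Remark 1.** The analyses of Obozinski and Bach (2012) and van de Geer (2014) ask the penalty to dominate the noise outside the support, in a residual norm. If a fixed rooted support has $M$ children outside it, this forces $\lambda^2$ to be at least of order $\log M$. We use the same decomposability, but first enlarge the support in a way that depends on the noise. A constant $\lambda$ then suffices.

**Remark 2.** Theorem 1 fails without submodularity. Let the blocks be the coordinates, and take $F(A)=t\lceil|A|/2\rceil$ with $t=16\sigma^2\log n$. Then $\mathrm EN_F(\varepsilon)=O(\sigma^2)$. For $\theta=(M,0,\ldots,0)$ and $M\to\infty$, the residual $Y-\hat\theta$ tends to $(\sqrt t,0,\ldots,0)$, the only point of $K_F$ with maximal first coordinate. The limiting risk is at least $(n-1)\sigma^2$.

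### 3.2. Comparison with all estimators

In model selection, quantities like $\mathrm EN_F(\varepsilon)$ are controlled by a counting assumption (Birgé and Massart (2001)). The next theorem shows that the mere existence of a good estimator already controls them.

**Theorem 2.** *Let $\varepsilon\sim\mathcal N(0,\sigma^2I)$, and let $G$ be a real function on the subsets of $V$. Suppose that some estimator $\check\theta$ satisfies*

$$\mathrm E_\theta\|\check\theta-\theta\|^2\le G(A)\quad\text{for every }A\text{ and every }\theta\text{ supported in }A.\tag{3.1}$$

*(a) We have $\mathrm E\max_A\{\|\varepsilon_A\|^2-4G(A)\}\le0$.*

*(b) If $G$ is also nondecreasing and submodular, the convex estimator* (2.2) *with $F=8\{G-G(\emptyset)\}$ satisfies, for every $\theta\in\mathbb R^n$,*

$$\mathrm E_\theta\|\hat\theta-\theta\|^2\le\min_{A\subset V}\big\{\|\theta_{A^c}\|^2+24\,G(A)\big\}.$$

**Remark 3.** No continuity or computability is required of $\check\theta$. The risk bounds covered by (b) include those for ordinary sparsity, which are concave in $|A|$, and those for group sparsity, which are concave in the number of groups that $A$ meets. They also include counts of ancestors in any hierarchy, and sums of such functions.

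### 3.3. Regression with a Gaussian design

Suppose now that we observe $Y=X\theta+\xi\in\mathbb R^m$. The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors with $\kappa I\preceq\Sigma\preceq I$ and $\kappa>0$. The noise $\xi$ is any vector independent of $X$. As in the square-root lasso of Belloni, Chernozhukov, and Wang (2011), let

$$\tilde\theta\in\operatorname*{argmin}_f\ \|Y-Xf\|+2R_F(f).\tag{3.2}$$

No knowledge of the noise level is needed.

**Theorem 3.** *Let $F$ be a cost with $\mathrm EN_F(z)\le b$ for $z\sim\mathcal N(0,I)$. For $t\ge0$ and $x>0$, put $\rho=\sqrt{3t+b}+x$, and assume $\kappa(m-1)\ge64\rho^2$. With probability at least $1-2e^{-x^2/2}$, simultaneously for all $\theta$ supported in a set $A$ with $F(A)\le t$, every solution of* (3.2) *satisfies*

$$\|\tilde\theta-\theta\|\le\frac{25\rho\,\|\xi\|}{\kappa(m-1)}.$$

In the setting of Theorem 2(b) with $\sigma=1$, the signals with $G(A)\le g$ have $3t+b\le24g$. Thus, if any method can denoise these signals within the submodular bound $G$, a convex program recovers all of them exactly from $O((g+x^2)/\kappa+1)$ noiseless measurements.

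## 4. Optimality of the Convex SaRa

We return to the tree of Section 2. Normality and independence are not needed for the denoising bounds below. We assume only that

$$\mathrm E\exp\langle a,\varepsilon\rangle\le\exp(\sigma^2\|a\|^2/2)\ \text{ for all }a\in\mathbb R^n,\qquad\lambda^2\ge3(p+7).\tag{4.1}$$

### 4.1. Minimax rates

**Theorem 4.** *Under* (4.1), *for every $\theta\in\mathbb R^n$ the convex SaRa satisfies*

$$\mathrm E\|\hat\theta-\theta\|^2\le\min_{1\le k\le n}\Big\{\inf_{f\in\Theta_k}\|\theta-f\|^2+3\lambda^2\sigma^2k\log_2\frac{8n}k\Big\}+6\sigma^2.$$

The single choice $\lambda^2=3(p+7)$ therefore attains (1.2) for every $k\ge3$. The matching lower bound for Gaussian noise and $p=0$ is in Gao, Han, and Zhang (2020). It applies to all $p$, since $\Theta_k$ grows with $p$.

The same estimator handles the classes for which trend filtering was designed. Let $\nabla^q\theta$ be the vector of $q$th differences of $\theta$.

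**Corollary 1.** *Assume* (4.1). *If $1\le q\le p+1$, $q<n$ and $n^{q-1}\|\nabla^q\theta\|_1\le B$, then*

$$\mathrm E\|\hat\theta-\theta\|^2\le40\lambda^2\sigma^2\big\{1+(nB^2/\sigma^2)^{1/(2q+1)}\big\}.$$

For fixed $B$ and $\sigma$, this is the minimax order $n^{1/(2q+1)}$ (Tibshirani (2014)). There is no logarithmic factor, and the estimator uses neither $q$ nor $B$.

**Corollary 2.** *Assume* (4.1) *with $p=0$. Let the coordinates be the vertices of a connected graph, listed in depth-first order. If $\theta$ changes across at most $s$ edges, then*

$$\mathrm E\|\hat\theta-\theta\|^2\le3\lambda^2\sigma^2k\log_2(8n/k)+6\sigma^2,\qquad k=\min(2s+1,n).$$

The reduction to a chain is due to Padilla et al. (2018). Fan and Guan (2018) obtained a bound of this kind from a nonconvex objective.

**Corollary 3.** *In the model of Section 3.3, use* (3.2) *with $F(A)=\lambda^2|\bar A|$ and $\lambda^2=3(p+7)$. For $1\le k\le n$, put $t=\lambda^2k\log_2(8n/k)$, and assume $\kappa(m-1)\ge576t$. With probability at least $1-2e^{-t/2}$,*

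$$\|\tilde\theta-\theta\|\le\frac{75\sqrt t\,\|\xi\|}{\kappa(m-1)}\quad\text{for all }\theta\in\Theta_k.$$

*The same statement holds with $t=\lambda^2M$ for all $\theta$ supported in a rooted set of $M\ge1$ nodes.*

**Remark 4.** For fixed $p$ and $\kappa$, and $\|\xi\|^2$ of order $m\sigma^2$, the squared error is $O(\sigma^2k\log(en/k)/m)$. The last statement gives exact recovery of tree-sparse signals from $O(M)$ noiseless measurements. Baraniuk et al. (2010) reached this order by iterating nonconvex projections.

### 4.2. Locality and coverage

Although (2.2) is a global program, it keeps the local character of the SaRa. Write $\|x\|_Q^2=\sum_{i\in Q}x_i^2$, and let $\Theta_k(Q)$ be the analogue of $\Theta_k$ on $Q$.

**Theorem 5.** *Assume* (4.1).

*(a) For every $\theta\in\mathbb R^n$ and every interval $Q\in V$,*

$$\mathrm E\|\hat\theta-\theta\|_Q^2\le\min_{1\le k\le|Q|}\Big\{\inf_{f\in\Theta_k(Q)}\|\theta-f\|_Q^2+3\lambda^2\sigma^2k\log_2\frac{8|Q|}k\Big\}+6\lambda^2\sigma^2\log_2\frac{4n}{|Q|}.$$

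*(b) Let $p=0$ and $\theta\in\Theta_k$, $k\le n$. With probability at least $1-1/n$, the following both hold.*

- *$\hat\theta$ has at most $3k\log_2(8n/k)$ change points.*
- *Let $\tau$ be any change point of $\theta$, with jump size $\delta\sigma$. Let $h$ be any integer such that both segments adjacent to $\tau$ have length at least $h$, and $\delta^2h>32\lambda^2\log_2(2n)$. Then $\hat\theta$ has a change point $j$ with $|j-\tau|<h$.*

**Remark 5.** The bound in (a) does not involve the signal outside $Q$. Up to its constant, the condition in (b) is condition (4.8) of Hao, Niu, and Zhang (2013), but it is imposed on one change point at a time. Part (b) is a screening statement: $\hat\theta$ generally has more change points than $\theta$.

## 5. Discussion

For estimating a piecewise polynomial mean at the minimax rate, one need not choose between local screening and convex penalization. The spacing conditions in the theory of the fused lasso come from that particular penalty. More generally, in the Gaussian sequence model every attainable nondecreasing submodular risk bound is attained, up to a constant, by a convex penalty.

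Several limits remain. Our constants are not sharp, and we have not studied the choice of $\lambda$ numerically. Denoising requires $\sigma$, or an upper bound for it. For $k\le2$ the minimax rate is smaller than the bound in Theorem 4. We make no claim about false discovery rates or exact estimation of the number of change points. Finally, Remark 2 concerns only the penalty $R_F$. Whether another convex penalty can match every attainable bound $G$, submodular or not, is left open.

## Appendix. Proofs

We drop the subscript $F$ when it is clear, and use two standard facts. The subdifferential of $R$ is

$$\partial R(f)=\{s\in K:\langle s,f\rangle=R(f)\}.$$

A vector $\hat\theta$ solves (2.2) if and only if $Y-\hat\theta\in\partial R(\hat\theta)$, and then $Y-\hat\theta$ is the projection of $Y$ on $K$.

**Proof of Proposition 1.** Let $E=\{v:u_v=c\}$ be a nonempty level set, and let $T$ be rooted. Raising $u$ slightly on $E\cap T$ preserves the order constraints. So does moving $u$ slightly, in either direction, on all of $E$. Optimality gives

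$$\sum_{v\in E\cap T}e_v\le c|E\cap T|,\qquad\sum_{v\in E}e_v=c|E|.\tag{A.1}$$

Let $\hat\theta$ be the output of the algorithm and $r=Y-\hat\theta$. On $E$ we have $r_v=Y_v$ if $c\le\lambda^2\sigma^2$, and $r_v=\lambda\sigma Y_v/\sqrt c$ otherwise. By (A.1), $\|r_{E\cap T}\|^2\le\lambda^2\sigma^2|E\cap T|$. Summing over level sets gives $\|r_T\|^2\le\lambda^2\sigma^2|T|$. Since $\|r_A\|\le\|r_{\bar A}\|$, it follows that $r\in K$.

Put $w_v=(\sqrt{u_v}/(\lambda\sigma)-1)_+$, so that $\hat\theta_v=w_vr_v$. For $t\ge0$, the set $T_t=\{v:w_v>t\}$ is rooted and is a union of level sets with $c>\lambda^2\sigma^2$. Hence $\|r_{T_t}\|^2=F(T_t)$. For any $s\in K$, the Cauchy–Schwarz inequality gives

$$\langle s,r_{T_t}\rangle\le F(T_t)=\langle r,r_{T_t}\rangle.$$

Since $\hat\theta=\int_0^\infty r_{T_t}\,dt$, we get $\langle s,\hat\theta\rangle\le\langle r,\hat\theta\rangle$. Thus $r\in\partial R(\hat\theta)$. ∎

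It is well known that the error of a convex method is governed by the distance from the noise to the subdifferential (Chandrasekaran et al. (2012), Oymak and Hassibi (2016)). The next lemma bounds that distance.

**Lemma A.1.** Let $F$ be a cost and let $f$ be supported in $T\subset V$. For every $z$ there is $s\in\partial R(f)$ with

$$\|z-s\|^2\le3F(T)+N(z).$$

*Proof.* Among all sets $S\supset T$, choose one that maximizes $\|z_S\|^2-F(S)$. Comparing $S$ with $A\cup S$, and then with $T$, gives

$$\|z_{A\setminus S}\|^2\le F(A\cup S)-F(S)\quad\text{for all }A,\tag{A.2}$$

$$\|z_T\|^2\le F(T)+\|z_S\|^2-F(S).\tag{A.3}$$

Take $s^0\in\partial R(f)$. Replacing $s^0$ by $s^0_T$, we may assume that it is supported in $T$. Put $s=s^0+z_{S^c}$. By (A.2) and submodularity, for every $A$,

$$\|s_A\|^2=\|s^0_{A\cap S}\|^2+\|z_{A\setminus S}\|^2\le F(A\cap S)+F(A\cup S)-F(S)\le F(A).$$

So $s\in K$. Also $\langle s,f\rangle=\langle s^0,f\rangle=R(f)$, and hence $s\in\partial R(f)$. Using $\|s^0\|^2\le F(T)$ and then (A.3),

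$$\begin{aligned}\|z-s\|^2&=\|z_T-s^0\|^2+\|z_{S\setminus T}\|^2\\&\le2F(T)+\|z_T\|^2+\|z_S\|^2\\&\le3F(T)+2\|z_S\|^2-F(S)\le3F(T)+N(z).\qquad∎\end{aligned}$$

**Proof of Theorem 1.** Fix $A$, put $f=\theta_A$, and take $s$ from Lemma A.1 with $z=\varepsilon$. Monotonicity of the subdifferential gives $\langle Y-\hat\theta-s,\hat\theta-f\rangle\ge0$. Therefore

$$\begin{aligned}\|\hat\theta-\theta\|^2+\|\hat\theta-f\|^2-\|f-\theta\|^2&=2\langle\hat\theta-\theta,\hat\theta-f\rangle\\&\le2\langle\varepsilon-s,\hat\theta-f\rangle\\&\le\|\varepsilon-s\|^2+\|\hat\theta-f\|^2.\end{aligned}$$

Cancel $\|\hat\theta-f\|^2$ and apply the lemma. ∎

**Proof of Theorem 2.** By scaling, take $\sigma=1$. We build a prior from an independent copy of the noise. Let $g\sim\mathcal N(0,I)$ be independent of $\varepsilon$. Let $S$ maximize $\|g_A\|^2-4G(A)$ over $A$, with ties broken in a fixed order. Put

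$$\theta=g_S/\sqrt2,\qquad Y=\theta+\varepsilon,\qquad M=\mathrm E\|g_S\|^2.$$

The set $S$ depends only on the norms $\|g_v\|$. Given these norms, the blocks $g_v$ are independent and symmetric. So changing the sign of $g_{S^c}$ preserves the joint law of $(g,\varepsilon)$, and it leaves $S$, $\theta$ and $Y$ unchanged. It follows that $\mathrm E(g_{S^c}\mid Y)=0$. Writing $\mu(Y)=\mathrm E(g\mid Y)$, we obtain

$$\mathrm E(\theta\mid Y)=\mu(Y)/\sqrt2.\tag{A.4}$$

We bound $\mu$ by a change of measure, in the manner of Russo and Zou (2016). Let $P$ be the law of $(g,Y)$, and let $P_0$ be the law under which $g$ and $Y$ are independent standard normal vectors. Then

$$\mathrm{KL}(P\,\|\,P_0)=\mathrm E\|\theta\|^2/2=M/4.$$

The function $\phi=\langle g,\mu(Y)\rangle-\|\mu(Y)\|^2/2$ satisfies $\mathrm E_{P_0}e^\phi=1$. By Jensen's inequality, $\mathrm E_P\phi\le\mathrm{KL}(P\,\|\,P_0)$. Since $\mathrm E_P\phi=\mathrm E\|\mu(Y)\|^2/2$, this gives $\mathrm E\|\mu(Y)\|^2\le M/2$.

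By (A.4), the Bayes risk is

$$\mathrm E\|\theta\|^2-\mathrm E\|\mathrm E(\theta\mid Y)\|^2\ge M/2-M/4=M/4.$$

Conditioning on $g$ in (3.1) shows that it is at most $\mathrm EG(S)$. Hence $\mathrm E\{\|g_S\|^2-4G(S)\}\le0$, which is (a).

For (b), note that $F$ is a cost and $G(\emptyset)\ge0$. Part (a) gives $\mathrm EN_F(\varepsilon)\le8G(\emptyset)$. Since $3F(A)+8G(\emptyset)\le24G(A)$, Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** Let $\Theta$ be the class of signals in the statement, and put

$$d(z)=\sup_{\theta\in\Theta}\operatorname{dist}(z,\partial R(\theta)).$$

This function is convex and 1-Lipschitz, and $d(z)^2\le3t+N(z)$ by Lemma A.1. The subgradient inequality gives, for all $\theta\in\Theta$, $\Delta$ and $z$,

$$\langle z,\Delta\rangle\le R(\theta+\Delta)-R(\theta)+d(z)\|\Delta\|.\tag{A.5}$$

Condition on $\xi$, and write $\xi=\|\xi\|a$ with $a$ a unit vector. Then $g=X^Ta\sim\mathcal N(0,\Sigma)$. Adding an independent $\mathcal N(0,I-\Sigma)$ vector to $g$ makes it standard normal, so Jensen's inequality gives $\mathrm Ed(g)\le\sqrt{3t+b}$. By Gaussian concentration, $d(g)\le\rho$ with probability at least $1-e^{-x^2/2}$.

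We next use the inequality of Gordon (1988). Let $Z$ be an $m\times n$ standard Gaussian matrix, let $\mathcal U$ be a fixed set of unit vectors, and put $w=\mathrm E\sup_{u\in\mathcal U}\langle z,u\rangle$ for standard normal $z$. Then

$$\inf_{u\in\mathcal U}\|Zu\|\ge\sqrt{m-1}-w-x$$

with probability at least $1-e^{-x^2/2}$.

Let $\mathcal C$ be the set of $\Delta\ne0$ with $R(\theta+\Delta)-R(\theta)\le\rho\|\Delta\|$ for some $\theta\in\Theta$. Write $X=Z\Sigma^{1/2}$, and take $\mathcal U=\{\Sigma^{1/2}\Delta/\|\Sigma^{1/2}\Delta\|:\Delta\in\mathcal C\}$. By (A.5), $w\le2\rho/\sqrt\kappa$. Put $\eta=\sqrt{\kappa(m-1)}\ge8\rho$. Since $x\le\rho/\sqrt\kappa$, Gordon's inequality yields

$$\|X\Delta\|\ge(\eta-3\rho)\|\Delta\|\ge\tfrac58\eta\|\Delta\|\quad\text{for all }\Delta\in\mathcal C.\tag{A.6}$$

Assume that $d(g)\le\rho$ and (A.6) both hold. Neither event depends on $\theta$. Let $\Delta=\tilde\theta-\theta$, which we may take to be nonzero, and let $H=R(\tilde\theta)-R(\theta)$. Optimality gives

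$$\|\xi\|-\langle g,\Delta\rangle\le\|\xi-X\Delta\|\le\|\xi\|-2H.$$

With (A.5), this implies $2H\le\langle g,\Delta\rangle\le H+\rho\|\Delta\|$. Hence $H\le\rho\|\Delta\|$, so $\Delta\in\mathcal C$, and $\langle g,\Delta\rangle\le2\rho\|\Delta\|$.

Taking $z=0$ in (A.5) gives $-H\le\rho\|\Delta\|$. Thus $\|\xi-X\Delta\|\le\|\xi\|+2\rho\|\Delta\|$. Squaring,

$$\|X\Delta\|^2\le8\rho\|\xi\|\|\Delta\|+4\rho^2\|\Delta\|^2.$$

By (A.6) and $\rho\le\eta/8$, we get $\frac{21}{64}\eta^2\|\Delta\|\le8\rho\|\xi\|$, which proves the theorem. ∎

**Lemma A.2.** Under (4.1), the cost (2.3) satisfies

$$\mathrm EN(\varepsilon)\le6\sigma^2,\qquad\mathbf P\{N(\varepsilon)>8\sigma^2\log(2n)\}\le1/n.$$

The same holds when $V$ is replaced by the tree formed by one node and its descendants.

*Proof.* The maximum defining $N$ is attained at a rooted set. There are at most $4^j$ rooted sets of size $j$, since such a set is determined by recording which children of each of its nodes it contains. For a rooted $T$ and an independent standard normal $z$,

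$$\mathrm E\exp\frac{\|\varepsilon_T\|^2}{4\sigma^2}=\mathrm E\exp\frac{\langle z_T,\varepsilon\rangle}{\sqrt2\,\sigma}\le\mathrm E\exp\frac{\|z_T\|^2}4\le2^{(p+1)|T|/2}.$$

Also $e^{-\lambda^2/8}\le2^{-(p+7)/2}$. Therefore

$$\mathrm E\exp\frac{N(\varepsilon)}{8\sigma^2}\le\sum_{j\ge0}\big(4\cdot2^{(p+1)/2}e^{-\lambda^2/8}\big)^j\le2.$$

Apply the Jensen and Markov inequalities. ∎

**Lemma A.3.** For $k\le n$, every $f\in\Theta_k$ is supported in a rooted set of size at most $k\log_2(8n/k)$.

*Proof.* If $Q$ lies inside one piece of $f$, then $f_Q=0$. The remaining intervals, together with $*$, form a rooted set. It has at most $\min(2^d,k)$ intervals at depth $d$, and $d\le\lceil\log_2n\rceil-1$. With $d_0=\lceil\log_2k\rceil$, its size is at most

$$2^{d_0}+k(\lceil\log_2n\rceil-d_0)\le2k+k\{\log_2(n/k)+1\}.\qquad∎$$

**Proofs of Theorem 4 and Corollaries 2 and 3.** If $f$ is supported in $T$, then $\|\theta_{T^c}\|\le\|\theta-f\|$. Theorem 4 now follows from Proposition 1, Theorem 1, and Lemmas A.2 and A.3.

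For Corollary 2, the walk around a depth-first tree first meets the vertices in the listed order, and it uses each edge at most twice. Between two consecutive listed vertices with different values, it crosses an edge where $\theta$ changes. So the listed sequence has at most $2s+1$ pieces.

For Corollary 3, apply Theorem 3 with $b=6$ and $x=\sqrt t$, using Lemmas A.2 and A.3. Since $t\ge21$, we have $\rho\le3\sqrt t$. ∎

**Proof of Corollary 1.** We use the adaptive partition of Birman and Solomjak (1967). Let $\nu(Q)$ be the sum of the absolute $q$th differences of $\theta$ that involve only coordinates in $Q$. Put $\nu=\|\nabla^q\theta\|_1$.

On an interval with $|Q|>q$, subtract the polynomial of degree at most $q-1$ that interpolates the first $q$ values of $\theta$. Summing $q$ times shows that the remainder is bounded pointwise by $|Q|^{q-1}\nu(Q)$. So the restriction of $\theta$ to $Q$ is within distance $|Q|^{q-1/2}\nu(Q)$ of $\mathcal P(Q)$. This is also true when $|Q|\le q$, since the distance is then zero.

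Let $T$ consist of $*$ and all $Q\in V$ with $|Q|^{q-1/2}\nu(Q)>\sigma$. This set is rooted. There are at most $|T|$ maximal intervals of $V$ outside $T$. Each contributes at most $\sigma^2$ to $\|\theta_{T^c}\|^2$, counting its descendants. Hence $\|\theta_{T^c}\|^2\le\sigma^2|T|$.

Define $M$ by $M^{q+1/2}=(2n)^{q-1/2}\nu/\sigma$, so that $M\le2(nB^2/\sigma^2)^{1/(2q+1)}$. The intervals of $V$ at depth $d$ are disjoint and have length at most $2n/2^d$. So $T$ contains at most

$$\min\{2^d,\ M(M/2^d)^{q-1/2}\}$$

of them. Summing separately over $2^d\le M$ and $2^d>M$ gives $|T|\le1+2M+4M$. By Theorem 1 and Lemma A.2, the risk is at most $(3\lambda^2+1)\sigma^2(1+6M)+6\sigma^2$. The claim follows because $\lambda^2\ge21$. ∎

**Proof of Theorem 5.** Put $r=Y-\hat\theta$, so that $\hat\theta-\theta=\varepsilon-r$.

(a) Let $U$ consist of $Q$ and its descendants, and let $P$ be the set of strict ancestors of $Q$. If $Q$ has depth $d$, then $|P|=d+1\le\log_2(4n/|Q|)$.

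On $Q$, any vector $x$ equals $x_U+x_P$. The restriction of $x_P$ to $Q$ lies in $\mathcal P(Q)$, so it is orthogonal to $x_U$. Hence $\|x\|_Q^2\le\|x_U\|^2+\|x_P\|^2$. Since $r\in K$,

$$\mathrm E\|(\hat\theta-\theta)_P\|^2\le2(p+1+\lambda^2)\sigma^2|P|.\tag{A.7}$$

Because $r$ is the projection of $Y$ on $K$, its part $r_U$ is the projection of $Y_U$ on the slice $\{s=s_U:s+r_{U^c}\in K\}$. A rooted set that meets $U$ has the form $T'\cup T''$. Here $T'\subset U$ is a subtree rooted at $Q$, and $T''$ is a rooted set with $P\subset T''\subset U^c$. Put

$$\gamma=\min_{T''}\{\lambda^2\sigma^2|T''|-\|r_{T''}\|^2\}.$$

Then $0\le\gamma\le\lambda^2\sigma^2|P|$. The slice equals $K_{F'}$ for the cost

$$F'(A)=\lambda^2\sigma^2|\bar A\cap U|+\gamma\,\mathbf 1\{A\ne\emptyset\},\qquad A\subset U.$$

So $\hat\theta_U$ is the estimator (2.2) for the data $Y_U$ and the cost $F'$.

Theorem 1 is deterministic, so it applies although $\gamma$ is random. Replacing $\gamma$ by zero can only increase $N_{F'}$. Lemmas A.2 and A.3, applied on $Q$, now bound $\mathrm E\|(\hat\theta-\theta)_U\|^2$ by the minimum in the statement plus $3\lambda^2\sigma^2|P|+6\sigma^2$. Add (A.7) and use $2(p+1)+6\le\lambda^2$.

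(b) Put $\ell=\log_2(2n)$. By Lemma A.2, $N(\varepsilon)\le\lambda^2\sigma^2\ell$ with probability at least $1-1/n$. We work on this event.

Let $T$ be the rooted set given by Lemma A.3 for $\theta$, and let $\hat T=\{v:u_v>\lambda^2\sigma^2\}$. Subtract the two relations in (A.1), and sum over the level sets in $\hat T$. Since $Y_v=\varepsilon_v$ outside $T$,

$$\lambda^2\sigma^2(|\hat T|-|T|)\le\|\varepsilon_{\hat T\setminus T}\|^2\le\tfrac12\{\lambda^2\sigma^2|\hat T|+N(\varepsilon)\}.$$

Hence $|\hat T|\le2|T|+\ell\le3k\log_2(8n/k)$. Every change point of $\hat\theta$ is the splitting point of an interval in $\hat T$. This proves the first claim.

For the second, let $c$ be the unit vector equal to $-(2h)^{-1/2}$ on $(\tau-h,\tau]$, to $(2h)^{-1/2}$ on $(\tau,\tau+h]$, and to zero elsewhere. As $c\in\Theta_4$, it is supported in a rooted set $S$ with $|S|\le4\ell$. Both $\|r_S\|^2$ and $\|\varepsilon_S\|^2$ are then at most $4\lambda^2\sigma^2\ell$. If $\hat\theta$ were constant on $(\tau-h,\tau+h]$, we would have

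$$\delta\sigma\sqrt{h/2}=|\langle c,\hat\theta-\theta\rangle|\le\|\varepsilon_S\|+\|r_S\|\le4\lambda\sigma\sqrt\ell.$$

This contradicts $\delta^2h>32\lambda^2\ell$. ∎
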